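# A SHORT PROOF OF THE KULLBACK BOUND FOR SELECTING THE NON ZERO COMPONENTS OF A GAUSSIAN VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Huet's oracle inequality for the penalised likelihood estimator of a sparse Gaussian mean with unknown variance. One Cauchy–Schwarz inequality compares the log-likelihood ratio with the Kullback divergence, for all means and variances at once. The only deviation bound needed is Chernoff's bound for a chi-square variable. The theorem is recovered with its original constants, and it holds for a smaller penalty.

**Mathematics Subject Classification.** 62G05, 62J05.

*Keywords and phrases.* Kullback divergence, oracle inequality, penalised likelihood, unknown variance.

## Introduction

We observe

$$\mathbf X=\mathbf m+\tau \mathbf Z,\qquad \mathbf Z\sim\mathcal N_n(0,I_n),$$

and neither $\mathbf m\in\mathbb R^n$ nor $\tau>0$ is known. Fix an integer $1<k_n<n$, and let $\mathcal J$ consist of the sets $J\subset\{1,\dots,n\}$ whose cardinality $k_J$ is at most $k_n$. The vector $\mathbf x_J$ is obtained from $\mathbf x$ by setting the coordinates outside $J$ to zero, and $\|\mathbf x\|_n^2=\|\mathbf x\|^2/n$. The loss of a candidate $(\mathbf g,\sigma^2)$ is its Kullback divergence from the true parameter,

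$$\mathcal K(\mathbf g,\sigma^2)=\frac n2\left\{\log\frac{\sigma^2}{\tau^2}-1+\frac{\tau^2+\|\mathbf m-\mathbf g\|_n^2}{\sigma^2}\right\}.$$

Huet [5] estimates the support of $\mathbf m$ by penalised likelihood. Her main result, Theorem 2.1 of [5], bounds the loss of the selected estimator by the best trade-off between bias and penalty.

We derive that theorem from a deterministic fact. The log-likelihood ratio minus $\mathcal K(\mathbf g,\sigma^2)$ is the scalar product of two vectors. The first depends only on the noise. The second has squared norm at most $2\max(1,\tau^2/\sigma^2)\,\mathcal K(\mathbf g,\sigma^2)$. We use this fact once at the estimator and once at the best deterministic candidate. The result is a quadratic inequality for the square root of the loss, which is solved by factoring a difference of squares.

Sections 1 and 2 recall the estimator and the theorem, and Section 3 discusses earlier arguments. The proof is in Section 4. The two classical facts it uses are proved in Section 5.

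## 1. The method

Among the candidates with $\mathbf g=\mathbf g_J$, the likelihood is largest at $(\mathbf X_J,\|\mathbf X_{J^c}\|_n^2)$. The second component is almost surely positive because $k_J<n$. Given a penalty function, let $\widehat J$ be any minimiser over $\mathcal J$ of

$$\operatorname{crit}(J)=\frac n2\log\|\mathbf X_{J^c}\|_n^2+\operatorname{pen}(k_J).\tag{1}$$

We write

$$\widehat k=k_{\widehat J},\qquad (\widehat{\mathbf m},\widehat\tau^2)=(\mathbf X_{\widehat J},\|\mathbf X_{\widehat J^c}\|_n^2),\qquad \widehat{\mathcal K}=\mathcal K(\widehat{\mathbf m},\widehat\tau^2).$$

The loss $\widehat{\mathcal K}$ will be compared with the deterministic quantity

$$M=\min_{J\in\mathcal J}\left\{\mathcal K\left(\mathbf m_J,\tau^2+\|\mathbf m_{J^c}\|_n^2\right)+\operatorname{pen}(k_J)\right\}.\tag{2}$$

## 2. The theorem

Write $\mathcal X_d$ for the chi-square distribution function with $d$ degrees of freedom. Given positive numbers $L_k$ and $\zeta_k$, $0\le k\le k_n$, put

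$$\Sigma=\sum_{k=0}^{k_n}\binom nk e^{-kL_k},\qquad \epsilon=\sum_{k=0}^{k_n}\binom nk e^{-\zeta_k},\qquad a_k=\frac{n}{\mathcal X_{n-k}^{-1}(e^{-\zeta_k})}.$$

The assumptions of [5] are

$$\kappa=\epsilon+\frac{3+4\Sigma}{n}<1,\qquad \zeta_0<\frac n4,\qquad \zeta_k\ge-\log\mathcal X_{n-k}(n).\tag{3}$$

**Theorem 2.1** (Huet [5]). *Assume (3), let $C>1$, and suppose that*

$$\operatorname{pen}(k)\ge\frac C2\,k\left(1+2\sqrt{2L_k}+6L_k\right)a_k,\qquad 0\le k\le k_n.\tag{4}$$

*Then*

$$\operatorname{pr}\left\{\widehat{\mathcal K}\le\frac{2C}{C-1}\,M+K_n(C)\right\}\ge1-\kappa,$$

*where*

$$K_n(C)=\frac{(3C-1)^2}{2(C-1)^2}\left(\frac{2C(C+1)}{(C-1)^2}\,a_{k_n}+1\right)\left(\sqrt5+\sqrt{\frac{\log n}{n}}\right)^2\log n.$$

The proof gives somewhat more (see Proposition 4.1).

1-. *The assumptions.* Only the last condition in (3) is used. It says that $a_k\ge1$.

2-. *The penalty.* In (4), $6L_k$ can be lowered to $2L_k$. This gives the factor $(1+\sqrt{2L_k})^2$ found by Birgé and Massart [2] for a known variance.

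3-. *The constants.* In $\kappa$, $4\Sigma$ can be lowered to $\Sigma$. As $C\to1$, our remainder grows like $(C-1)^{-2}$, whereas $K_n(C)$ grows like $(C-1)^{-4}$.

## 3. Comparison with other proofs

### 3.1. The original proof

The argument of [5, Sect. 4] passes through the intermediate point $(\mathbf m_{\widehat J},\tau^2+\|\mathbf m_{\widehat J^c}\|_n^2)$. This produces two families of error terms, which are split into five pieces in all. Each family has its own uniform deviation lemma and its own lower bound on a divergence. One piece is treated with the Cirel'son–Ibragimov–Sudakov inequality. The bounds are then recombined through a Pythagorean identity for the divergence, and two auxiliary parameters are tuned.

Here Lemma 4.2 replaces that decomposition. It holds for every value of the noise, so it applies directly at the estimator. The intermediate point, the Pythagorean identity, the concentration inequality for suprema and the tuning parameters all disappear.

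We keep three ingredients of [5]: the likelihood comparison (8), the event (a) of Lemma 4.3, and the scalar inequality (11), which is Lemma 7.4 there in another variable. All three are proved below.

### 3.2. Related work

Baraud, Giraud and Huet [1, Sect. 7] study the Kullback risk of criterion (1) for general linear models. Gendre [3] treats unequal variances, using two independent copies of the data. These works bound the expected loss under their own assumptions, and we know of no proof of Theorem 2.1 other than the original one.

The weighted union bound over models follows Birgé and Massart [2]. Adding the line $\mathbb R\mathbf m$ to each model is a known device for the quadratic loss; see [1] and [4, Chap. 2]. Oracle inequalities for the square root of a Kullback divergence appear, in another setting, in Mitchell and van de Geer [6].

## 4. Proof of Theorem 2.1

Set $\gamma=C/(C-1)$ and $w_k=\sqrt k\,(1+\sqrt{2L_k})$.

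**Proposition 4.1.** *Suppose that $a_k\ge1$ for $1\le k\le k_n$, and that $\operatorname{pen}(k)\ge Ca_kw_k^2/2$ for $0\le k\le k_n$. Let $\xi\ge1$ and $h=\sqrt{2\xi}\,(\sqrt5+\sqrt{\xi/n})$. With probability at least $1-\epsilon-(3+\Sigma)e^{-\xi}$,*

$$\sqrt{\widehat{\mathcal K}}\le\sqrt{\gamma M}+\gamma h\sqrt{2a_{k_n}}.\tag{5}$$

Conditions (3) and (4) imply these hypotheses. Since $n\ge3$, we may take $\xi=\log n$. Squaring (5) shows that, with probability at least $1-\kappa$,

$$\widehat{\mathcal K}\le2\gamma M+8\gamma^2a_{k_n}\left(\sqrt5+\sqrt{\frac{\log n}n}\right)^2\log n.$$

The first factor of $K_n(C)$ is at least $9/2$ and the second is at least $2\gamma^2a_{k_n}$. Hence the last term above is at most $K_n(C)$, and Theorem 2.1 follows. □

### 4.1. Proof of Proposition 4.1

Dividing $\mathbf X$ and $\mathbf m$ by $\tau$ changes none of $\widehat J$, $\widehat{\mathcal K}$ and $M$, so from now on $\tau=1$. The log-likelihood ratio of the true parameter to $(\mathbf g,\sigma^2)$ is

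$$\Lambda(\mathbf g,\sigma^2)=\frac12\left\{n\log\sigma^2+\frac{\|\mathbf X-\mathbf g\|^2}{\sigma^2}-\|\mathbf Z\|^2\right\}.$$

For a subspace $V$ of $\mathbb R^n$, with orthogonal projector $\Pi_V$, define

$$N(V)=\sqrt{\|\Pi_V\mathbf Z\|^2+Y^2},\qquad\text{where}\quad Y=\frac{\|\mathbf Z\|^2-n}{\sqrt{2n}}.$$

Let $V_J=\{\mathbf g:\mathbf g=\mathbf g_J\}+\mathbb R\mathbf m$, a deterministic space of dimension at most $k_J+1$. Fix a set $I$ attaining the minimum in (2), and put $\sigma_I^2=1+\|\mathbf m_{I^c}\|_n^2$. We need two lemmas, proved in Sections 4.2 and 4.3.

**Lemma 4.2.** *For every value of $\mathbf Z$, every $(\mathbf g,\sigma^2)$ and every subspace $V$ containing $\mathbf m-\mathbf g$,*

$$\left|\Lambda(\mathbf g,\sigma^2)-\mathcal K(\mathbf g,\sigma^2)\right|\le N(V)\sqrt{2\max(1,\sigma^{-2})\,\mathcal K(\mathbf g,\sigma^2)}.\tag{6}$$

**Lemma 4.3.** *With probability at least $1-\epsilon-(3+\Sigma)e^{-\xi}$, the following hold together:*

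(a) *$\|\mathbf X_{J^c}\|_n^2\ge1/a_{k_J}$ for all non empty $J\in\mathcal J$;*

(b) *$N(V_J)\le w_{k_J}+h$ for all $J\in\mathcal J$;*

(c) *$N(\mathbb R\mathbf m_{I^c})\le h$.*

We work on this event. The number $\widehat a=\max(1,\widehat\tau^{-2})$ satisfies

$$\widehat a\,w_{\widehat k}^2\le\frac2C\operatorname{pen}(\widehat k),\qquad \widehat a\le a_{k_n}.\tag{7}$$

The first bound is trivial if $\widehat k=0$, and otherwise follows from (a) with $J=\widehat J$. For the second, apply (a) to a set $J\supset\widehat J$ of cardinality $k_n$, and note that $\widehat\tau^2\ge\|\mathbf X_{J^c}\|_n^2$.

The minimum of $\Lambda(\mathbf g,\sigma^2)+\operatorname{pen}(k_J)$ over $\mathbf g=\mathbf g_J$ and $\sigma>0$ equals $\operatorname{crit}(J)+(n-\|\mathbf Z\|^2)/2$. As $\widehat J$ minimises the criterion,

$$\Lambda(\widehat{\mathbf m},\widehat\tau^2)+\operatorname{pen}(\widehat k)\le\Lambda(\mathbf m_I,\sigma_I^2)+\operatorname{pen}(k_I).\tag{8}$$

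We apply (6) to each side. On the right, $\sigma_I\ge1$ and $\mathcal K(\mathbf m_I,\sigma_I^2)\le M$, so (c) gives

$$\Lambda(\mathbf m_I,\sigma_I^2)+\operatorname{pen}(k_I)\le M+h\sqrt{2M}.\tag{9}$$

On the left, $\mathbf m-\widehat{\mathbf m}\in V_{\widehat J}$, so (b) and (7) give

$$\begin{aligned}
\widehat{\mathcal K}-\Lambda(\widehat{\mathbf m},\widehat\tau^2)&\le(w_{\widehat k}+h)\sqrt{2\widehat a\,\widehat{\mathcal K}}\\
&\le2\sqrt{\operatorname{pen}(\widehat k)\,\widehat{\mathcal K}/C}+h\sqrt{2a_{k_n}\widehat{\mathcal K}}\\
&\le\operatorname{pen}(\widehat k)+\widehat{\mathcal K}/C+h\sqrt{2a_{k_n}\widehat{\mathcal K}}.
\end{aligned}\tag{10}$$

Add (8), (9) and (10), and multiply by $\gamma=(1-1/C)^{-1}$. Since $\gamma a_{k_n}\ge1$, we obtain

$$\widehat{\mathcal K}-\gamma M\le\gamma h\sqrt{2a_{k_n}}\left(\sqrt{\widehat{\mathcal K}}+\sqrt{\gamma M}\right).$$

If the last factor vanishes, (5) is trivial. Otherwise, dividing by it gives (5). □

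### 4.2. Proof of Lemma 4.2

Put $r=\sigma^{-2}$ and $\mathbf v=\mathbf m-\mathbf g$, and note that

$$\phi(r):=r-1-\log r=\int_1^r\frac{s-1}{s}\,ds\ge\frac{(r-1)^2}{2\max(1,r)}.\tag{11}$$

Since $\mathbf X-\mathbf g=\mathbf v+\mathbf Z$ and $\mathbf v\in V$, the definitions give

$$2\mathcal K=r\|\mathbf v\|^2+n\phi(r),\qquad \Lambda-\mathcal K=\langle r\mathbf v,\Pi_V\mathbf Z\rangle+\sqrt{n/2}\,(r-1)\,Y.$$

By the Cauchy–Schwarz inequality in $\mathbb R^{n+1}$ and (11),

$$(\Lambda-\mathcal K)^2\le\left\{r^2\|\mathbf v\|^2+\frac n2(r-1)^2\right\}N(V)^2\le2\max(1,r)\,\mathcal K\,N(V)^2.\qquad\square$$

### 4.3. Proof of Lemma 4.3

By Lemma 5.2, the inequality in (a) fails for a given $J$ with probability at most $e^{-\zeta_{k_J}}$. Thus (a) fails with probability at most $\epsilon$.

Let $t=\sqrt{2\xi}$ and consider the inequalities

$$\|\Pi_{V_J}\mathbf Z\|\le w_{k_J}+1+t\quad(J\in\mathcal J),\qquad \|\Pi_{\mathbb R\mathbf m_{I^c}}\mathbf Z\|\le1+t,\qquad \big|\|\mathbf Z\|-\sqrt n\big|\le t.$$

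We have $w_k+1+t\ge\sqrt{k+1}+\sqrt{2(kL_k+\xi)}$. By Lemma 5.1, the first inequality therefore fails for a given $J$ with probability at most $e^{-k_JL_{k_J}-\xi}$. By the same lemma, the other two fail with probabilities at most $e^{-\xi}$ and $2e^{-\xi}$. (For the space $\{0\}$ there is nothing to prove.) These probabilities add up to at most $(3+\Sigma)e^{-\xi}$.

Suppose that all the inequalities hold, and put $u=\sqrt{\xi/n}$. The last one gives $|Y|\le t(2\sqrt n+t)/\sqrt{2n}=t(\sqrt2+u)$. Moreover $(1+t)^2\le2+2t^2\le3t^2$, because $\xi\ge1$. Hence

$$(1+t)^2+Y^2\le t^2\left(5+2\sqrt2\,u+u^2\right)\le t^2(\sqrt5+u)^2=h^2.$$

This gives (c), and (b) follows by the triangle inequality in $\mathbb R^2$. □

## 5. Useful lemmas

Both lemmas are classical. In this section $\mathbf U\sim\mathcal N_d(0,I_d)$ with $d\ge1$.

**Lemma 5.1.** *For $x>0$, each of the events $\{\|\mathbf U\|>\sqrt d+x\}$ and $\{\|\mathbf U\|<\sqrt d-x\}$ has probability at most $e^{-x^2/2}$.*

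*Proof.* Let $s=1+x/\sqrt d$ for the first event and $s=1-x/\sqrt d$ for the second. If $s\le0$ the event is empty. Otherwise $\lambda=(1-s^{-2})/2$ has the sign of $s-1$, so the event implies $\lambda\|\mathbf U\|^2\ge\lambda ds^2=d(s^2-1)/2$. Also

$$\mathrm E\,e^{\lambda\|\mathbf U\|^2}=(1-2\lambda)^{-d/2}=s^d\le e^{d(s-1)}.$$

Markov's inequality bounds the probability by $e^{-d(s-1)^2/2}=e^{-x^2/2}$. □

**Lemma 5.2.** *For $\mathbf b\in\mathbb R^d$ and $q>0$, $\operatorname{pr}(\|\mathbf b+\mathbf U\|^2\le q)\le\mathcal X_d(q)$.*

*Proof.* After a rotation, $\mathbf b=(\beta,0,\dots,0)$ with $\beta\ge0$. Conditioning on $U_2,\dots,U_d$, it suffices to show that $\operatorname{pr}(|\beta+U_1|\le s)$ is non increasing in $\beta\ge0$ for each $s\ge0$. Its derivative is $\{e^{-(s+\beta)^2/2}-e^{-(s-\beta)^2/2}\}/\sqrt{2\pi}\le0$. □
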